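# A NECESSARY AND SUFFICIENT CONDITION FOR FISHER EFFICIENCY IN LINEAR DENSITY MODELS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The classical notion of efficiency rests on two facts. Maximum likelihood attains the Fisher information bound at every parameter value. No estimator improves on that bound outside a set of measure zero (Le Cam [15], Bahadur [2]).

Pickands [17] observed that density estimation had no comparable theory. He measured efficiency instead against the least mean integrated squared error of a kernel estimator, found by Watson and Leadbetter [22]. His estimator reaches this standard, in a truncated mean sense, when the characteristic function decays like $\exp(-C|t|^\gamma)$. It has efficiency zero when the decay is algebraic. The standard, however, says nothing about estimators of other kinds. We ask when the full classical theory holds for a density, with all estimators admitted, and we answer the question for the following linear models.

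Let $(\mathcal X,\nu)$ be a probability space with $L_2(\nu)$ separable, and let $\|\cdot\|$ be the $L_2$ norm. Let $V$ be an infinite-dimensional separable Banach space of bounded measurable real functions with integral zero, and let $K$ be its closed unit ball. We assume throughout that $K$ is totally bounded in $L_2$ and that, for some $0<a<1$,

$$\|v\|_\infty\le \|v\|^a\,\|v\|_V^{1-a},\qquad v\in V. \tag{1.1}$$

In particular $\|v\|\le\|v\|_\infty\le\|v\|_V$. A constant factor in (1.1) can be absorbed into the norm of $V$. Both assumptions therefore hold whenever $V$ is continuously embedded in a Hölder space of positive order on a cube or torus, with $\nu$ uniform. The model is

$$\mathcal F=\{f\in 1+V:\ \inf f>0\},$$

and $\mathcal F_m$ denotes the part of it on which $1/m\le f\le m$. An estimator $S_n$, based on a sample $X_1,\dots,X_n$ from $f\,d\nu$, has risk

$$R_n(S,f)=E_f\|S_n-f\|^2 .$$

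Sets of Lebesgue measure zero have a standard extension to Banach spaces [7], [14]. A Borel set $\mathcal A\subset1+V$ is *null* (Haar null) if there is a random element $Y$ of $V$ with $P\{g+Y\in\mathcal A\}=0$ for every $g\in 1+V$. Subsets of such sets are also called null. Countable unions of null sets are null, and nonempty open sets are not. The words "almost every" refer to this notion.

DEFINITION. Functions $B_n:\mathcal F\to(0,\infty)$ form a *Fisher bound* if the following hold.

(i) For each $f$ and $\delta>0$ there are a neighbourhood of $f$ and an $n_0$ such that $|B_n(g)/B_n(f)-1|\le\delta$ for $g$ in the neighbourhood and $n\ge n_0$.

(ii) Some estimator sequence $T$ has $\limsup R_n(T,f)/B_n(f)\le1$ for almost every $f$.

(iii) For every estimator sequence $S$ and every infinite set $\mathcal N$ of sample sizes, $\limsup_{n\in\mathcal N}R_n(S,f)/B_n(f)\ge1$ for almost every $f$.

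In finite dimensions these are the familiar properties of $n^{-1}$ times the trace of the inverse information matrix.

Let $Z$ be the isonormal Gaussian process on $L_2(\nu)$, and put

$$D(t)=E\sup_{h\in tK}\{2Z(h)-\|h\|^2\}. \tag{1.2}$$

If $K$ were a subspace of dimension $k$, this would equal $k$. We call $D$ the *effective dimension*. Our main result is that, for the models just described, *a Fisher bound exists if and only if $D$ is finite and slowly varying*, that is,

$$\lim_{t\to\infty}D(2t)/D(t)=1. \tag{1.3}$$

The bound is then $n^{-1}$ times the trace of an inverse information matrix whose order is asymptotic to $D(\sqrt n)$. Maximum likelihood over slowly expanding balls of $V$ attains it, in mean square, at every density in the model. Thus maximum likelihood is efficient whenever any estimator is.

Section 2 shows that (1.3) forces the ball, whatever its shape, to behave like a subspace. Sections 3 and 4 draw the consequences for maximum likelihood and for superefficiency. Section 5 proves the main result. Section 6 evaluates the bound and shows that, for ellipsoids, (1.3) is the discrete form of the condition defining Pickands' class $C_\infty$. Related work is discussed in Section 7.

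**2. The effective dimension.** An expected Gaussian supremum over a subset of $V$ is understood as the least upper bound of its values over finite-dimensional sections, on which $Z$ is a linear functional. Distances are in $L_2$, and $\mathbb B(\rho)$ is the closed $L_2$ ball of radius $\rho$ about $0$. The function $D$ is nondecreasing. It tends to infinity, because $tK$ exhausts every finite-dimensional subspace of $V$.

DEFINITION. A finite, positive, nondecreasing function $G$ is of *slow growth* if

$$\sup_{A>1}\ \limsup_{t\to\infty}G(At)/G(t)<\infty .$$

Slow variation implies slow growth. By iteration, slow growth implies that for each $\epsilon>0$ there are $C$ and $t_0$ with $G(\lambda t)\le C\lambda^\epsilon G(t)$ for $\lambda\ge1$, $t\ge t_0$. In particular $G(t)=t^{o(1)}$.

DEFINITION. Let $D$ be of slow growth, and let $n\to\infty$ through a set $\mathcal N$. Sequences $s_n\le t_n$, both of the form $n^{1/2+o(1)}$, are a *plateau* if $D(At_n)/D(s_n/A)\to1$ for every $A>1$.

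When a plateau is given, all limits are taken along $\mathcal N$.

THEOREM 2.1. *Given a plateau, there are subspaces $V_n\subset V$ of dimension $N=N_n\sim D(t_n)$, and finite-dimensional sections $K_n$ of $K$, with the following properties. Let $\Pi_n$ be the orthogonal projection onto $V_n$, and let $Z_n$ be the standard normal vector of $V_n$ which represents $Z$ there. Then, for large $n$,*

$$\|v\|_V\le s_n\|v\|,\qquad v\in V_n, \tag{2.1}$$

*and, for all fixed $\epsilon,A>0$,*

$$E\operatorname{dist}^2(Z_n,\epsilon s_nK_n)=o(N), \tag{2.2}$$

$$E\sup_{h\in At_nK}\{Z(h-\Pi_nh)-\epsilon\|h\|^2\}=o(N). \tag{2.3}$$

Thus the ball can fit almost all of the noise in $V_n$ and almost none of the remaining noise. The proof uses a fact about convex sets in Euclidean space.

LEMMA 2.1. *Let $\mathcal K\subset\mathbb R^k$ be compact, convex and symmetric, with nearest point map $p$. Let $Z$ be standard normal, define $D_{\mathcal K}$ as in (1.2), and put $M=E[p(Z)Z^{\mathsf T}]$. Then $M$ is symmetric, its eigenvalues lie in $[0,1]$, and, for $0<\rho<1$ and $\lambda>0$,*

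$$\operatorname{tr}M^2\le D_{\mathcal K}(1)\le2\operatorname{tr}M-\operatorname{tr}M^2, \tag{2.4}$$

$$E\operatorname{dist}^2(MZ,\rho^{-1}\mathcal K)\le\rho^4D_{\mathcal K}(1), \tag{2.5}$$

$$D_{\mathcal K}(\lambda/\rho)\ge2\lambda\operatorname{tr}M-\lambda^2\operatorname{tr}M^2-\lambda^2\rho^4D_{\mathcal K}(1). \tag{2.6}$$

PROOF. The map $p$ is 1-Lipschitz, and it is the gradient of the convex function $z\mapsto\max_{h\in\mathcal K}\{\langle z,h\rangle-|h|^2/2\}$. Gaussian integration by parts gives $M=E\nabla p(Z)$, and the first assertion follows.

Since $p$ is odd, its Hermite expansion is

$$p(Z)=MZ+\sum_{j\ge3}p_j(Z),$$

where $p_j$ has degree $j$. Hence $E|p(Z)|^2\ge\operatorname{tr}M^2$. Since $0\in\mathcal K$, we have $\langle z,p(z)\rangle\ge|p(z)|^2$. Therefore

$$D_{\mathcal K}(1)=2\operatorname{tr}M-E|p(Z)|^2\ge E|p(Z)|^2 ,$$

which gives (2.4).

Let $Z'$ be an independent copy of $Z$, and put $q(z)=\rho^{-1}E\,p(\rho z+\sqrt{1-\rho^2}\,Z')$. By convexity $q$ takes its values in $\rho^{-1}\mathcal K$. By Mehler's formula,

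$$q(Z)=MZ+\sum_{j\ge3}\rho^{j-1}p_j(Z).$$

The sum is orthogonal to all linear functions and has mean square at most $\rho^4D_{\mathcal K}(1)$. This proves (2.5). The choice $h=\lambda q(Z)$ in the definition of $D_{\mathcal K}(\lambda/\rho)$ proves (2.6). ∎

PROOF OF THEOREM 2.1. Choose $u_n=o(s_n)$ with $D(u_n)\sim D(t_n)$. Choose a finite-dimensional section $K_n$ of $K$ for which $\mathcal K=u_nK_n$ satisfies $D_n:=D_{\mathcal K}(1)\ge D(u_n)-1$. Then $D_n\sim D(t_n)$, and $D_{\mathcal K}(A)\le(1+o(1))D_n$ for each fixed $A$.

Apply Lemma 2.1 in the span of $K_n$, and put $x_n=\operatorname{tr}M/D_n$ and $y_n=\operatorname{tr}M^2/D_n$. By (2.4), $0\le y_n\le1\le2x_n-y_n$. Letting $n\to\infty$ and then $\rho\to0$ in (2.6), we get

$$\limsup\,(2\lambda x_n-\lambda^2y_n)\le1,\qquad\lambda>0.$$

So $(x_n,y_n)$ is bounded. At any limit point $(x,y)$, the function $2\lambda x-\lambda^2y$ has maximum value $1$, attained at $\lambda=1$. This forces $x=y=1$. The eigenvalues $\mu_j$ of $M$ therefore satisfy

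$$\sum\mu_j\sim D_n,\qquad\sum\mu_j(1-\mu_j)=o(D_n).$$

Let $V_n$ be spanned by the eigenvectors with $\mu_j\ge\frac12$. Then $\operatorname{tr}|M-\Pi_n|=o(D_n)$, so that $N\sim D_n$ and $E\|MZ-Z_n\|^2=o(N)$. For each fixed $\rho$ we eventually have $u_n/\rho\le\epsilon s_n$, and (2.2) follows from (2.5).

Each $v\in V_n$ equals $Mv'=E[p(Z)\langle Z,v'\rangle]$ for some $v'$ with $\|v'\|\le2\|v\|$. Hence $\|v\|_V\le2u_n\|v\|$, which gives (2.1).

For (2.3), let $h_0$ be the point of $s_nK_n$ nearest to $Z_n$. Let $h_1$ maximize $2Z(h-\Pi_nh)-\|h\|^2$ over a finite-dimensional section of $At_nK$. These two vectors are functions of the restrictions of $Z$ to $V_n$ and to its orthogonal complement respectively, and those restrictions are independent. Also $Eh_0=0$, by symmetry. Consequently $Z(h_0-\Pi_nh_0)$, $Z(\Pi_nh_1)$ and $\langle h_0,h_1\rangle$ all have mean zero. Taking $h=h_0+h_1$ in (1.2) gives

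$$D((A+1)t_n)\ge N-E\|Z_n-h_0\|^2+E\{2Z(h_1-\Pi_nh_1)-\|h_1\|^2\}.$$

The left side is $N+o(N)$. By (2.2), the last expectation is $o(N)$, uniformly in the section. This holds for every $A$, so replacing $h$ by $2\epsilon h$ gives (2.3). ∎

We shall also need to compare $D$ with metric entropy. Let $H(u)$ be the logarithm of the largest number of points of $uK\cap\mathbb B(4)$ whose mutual distances exceed $1$. Put

$$d(t)=\sup\{x>0:\ H(t/\sqrt x)\ge x\}.$$

Both functions are finite, nondecreasing and unbounded. We have $H(t/\sqrt x)\ge x$ for $x<d(t)$, and $H(t/\sqrt x)<x$ for $x>d(t)$. A maximal separated set gives the following covering property.

(C) *If $v\in tK$, the part of $tK$ within $4\epsilon$ of $v$ is covered by at most $\exp H(2t/\epsilon)$ balls of radius $\epsilon$ with centres in $tK$.*

THEOREM 2.2. (a) *$d\le CD$, for an absolute constant $C$.*

(b) *If $d$ is of slow growth, so is $D$.*

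(c) *If $D$ is of slow growth, then as $\epsilon\to0$ the set $K$ has $\epsilon$-nets in the supremum norm whose cardinality has logarithm $\epsilon^{-o(1)}$.*

PROOF. (a) If $x<d(t)$, then $tK\cap\mathbb B(4\sqrt x)$ contains at least $e^x$ points at mutual distances exceeding $\sqrt x$. By Sudakov's inequality, the expected maximum of $Z$ over them is at least $cx$. Multiplying the points by $\lambda\le1$ gives $D(t)\ge(2c\lambda-16\lambda^2)x$. Take $\lambda$ small.

(b) For large $t$ and all $\lambda\ge1$ we have $d(\lambda t)\le C_1\lambda^{1/2}d(t)$. Put $x=2C_1d(t)$. Then $\lambda^{1/2}x>d(\lambda t)$, and with $\mu=\lambda^{3/4}$ this gives

$$H(\mu t/\sqrt x)\le\mu^{2/3}x,\qquad\mu\ge1 .$$

By repeated use of (C), the set $tK\cap\mathbb B(\sqrt x)$ is covered by $\exp(C4^{2j/3}x)$ balls of radius $4^{-j}\sqrt x$. Let $W$ be the supremum of $Z$ on this set. Dudley's inequality gives $EW\le Cx$, and the Gaussian Poincaré inequality gives $\operatorname{Var}W\le x$. For $h\in tK$ we have $Z(h)\le W(1+\|h\|/\sqrt x)$, and hence

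$$2Z(h)-\|h\|^2\le2W+W^2/x.$$

Thus $D(t)\le Cd(t)$ for large $t$. With (a), this proves (b).

(c) By (a), $d(t)<t^\delta$ for each $\delta\in(0,1)$ and large $t$. So $H(t^{1-\delta/2})<t^\delta$, and $H(u)=u^{o(1)}$. By (C), $K\subset\mathbb B(1)$ is covered by $\exp\{jH(2\cdot4^j)\}$ balls of radius $4^{-j}$. By (1.1), two points of $K$ within $\epsilon$ in $L_2$ are within $2\epsilon^a$ in the supremum norm. ∎

**3. Maximum likelihood estimators.** Fix a plateau and the subspaces of Theorem 2.1. Note that $N\to\infty$ and $N=n^{o(1)}$. Identify $V_n$ with $\mathbb R^N$ through an orthonormal basis $\mathbf e=(e_1,\dots,e_N)^{\mathsf T}$. By (1.1) and (2.1),

$$\sup_x|\mathbf e(x)|\le s_n^{1-a}. \tag{3.1}$$

The information matrix and the score on $V_n$ are

$$I_n(f)=\int\frac{\mathbf e\mathbf e^{\mathsf T}}f\,d\nu,\qquad\Delta_n(f)=n^{-1/2}\sum_{i=1}^n\frac{\mathbf e(X_i)}{f(X_i)} .$$

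Put

$$L_n(f)=I_n(f)^{-1}\Delta_n(f)\in V_n,\qquad J_n(f)=n^{-1}\operatorname{tr}I_n(f)^{-1}. \tag{3.2}$$

For $f\in\mathcal F_m$ the eigenvalues of $I_n(f)$ lie in $[1/m,m]$. Hence $E_f\|L_n(f)\|^2=nJ_n(f)$ lies between $N/m$ and $mN$.

By a maximum likelihood estimator over a bounded set of densities in $1+V$, we mean a measurable choice from that set whose log likelihood is within $1$ of the supremum. One always exists, since the choice can be made from a countable dense subset.

THEOREM 3.1. *Let $m$, $c>0$ and $A\ge1$ be fixed. Let $f_n\in\mathcal F_m$, and let $\mathcal C_n$ be convex sets of densities with*

$$cs_nK\subset\sqrt n\,(\mathcal C_n-f_n)\subset At_nK. \tag{3.3}$$

*If $\hat f_n$ is a maximum likelihood estimator over $\mathcal C_n$, then*

$$E_{f_n}\|\sqrt n\,(\hat f_n-f_n)-L_n(f_n)\|^2=o(N). \tag{3.4}$$

*In particular $R_n(\hat f,f_n)\sim J_n(f_n)$. Moreover, $L_n(f_n)$ can be coupled with a centred normal vector of covariance $I_n(f_n)^{-1}$ so that their mean squared distance tends to zero.*

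Two lemmas prepare the proof. The first transfers Gaussian bounds to the sample.

LEMMA 3.1. *Let $\psi_\tau$, $\tau\in\mathcal T$, be finitely many functions with $|\psi_\tau|\le\beta$ and $E\psi_\tau(X_1)=0$. Let $(\zeta_\tau)$ be a centred Gaussian family with $nE(\psi_\tau-\psi_{\tau'})^2(X_1)\le E(\zeta_\tau-\zeta_{\tau'})^2$. Then, for any constants $c_\tau$,*

$$E\max_\tau\Big\{\sum_i\psi_\tau(X_i)+c_\tau\Big\}\le E\max_\tau\{4\zeta_\tau+c_\tau\}+8\beta\log|\mathcal T|.$$

PROOF. The maximum is a convex function of the sums. By symmetrization and Jensen's inequality, its mean does not decrease when the sums are replaced by $\sqrt{2\pi}\sum_i\gamma_i\psi_\tau(X_i)$, with independent standard normal $\gamma_i$. Put

$$\Theta=\max_{\tau,\tau'}\Big\{\sum_i(\psi_\tau-\psi_{\tau'})^2(X_i)-2nE(\psi_\tau-\psi_{\tau'})^2(X_1)\Big\}\ge0 .$$

If $0\le Y\le b$, then $Ee^{Y/b}\le e^{2EY/b}$. With $b=4\beta^2$ this gives $Ee^{\Theta/b}\le|\mathcal T|^2$, so $E\Theta\le8\beta^2\log|\mathcal T|$.

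Given the sample, the increments of the symmetrized process have variances no larger than those of $4\zeta_\tau+2\sqrt\Theta\,\xi_\tau$, where the $\xi_\tau$ are further independent standard normal variables. The Sudakov–Fernique inequality holds for Gaussian vectors with equal, not necessarily zero, means [21]. It remains to note that $E\max\xi_\tau\le(2\log|\mathcal T|)^{1/2}$. ∎

Write $f=f_n$ and $L=L_n(f)$, and put

$$u_h=\frac h{\sqrt n\,f},\qquad G(h)=\sum_iu_h(X_i),\qquad\Lambda(h)=2\sum_i\log(1+u_h(X_i)),\qquad\|h\|_f^2=\int\frac{h^2}f\,d\nu .$$

Let $\kappa=a/20$ and $\mathcal H_n=At_nK\cap\mathbb B(n^\kappa)$. This set contains the unit ball of $V_n$. By (1.1), for large $n$,

$$\|u_h\|_\infty\le n^{-8\kappa},\qquad h\in\mathcal H_n. \tag{3.5}$$

By Theorem 2.2(c), $\mathcal H_n$ contains an $n^{-2}$-net $\mathcal T_n$, in the supremum norm, with $\log|\mathcal T_n|=n^{o(1)}$.

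LEMMA 3.2. *For large $n$ there is an event $\Gamma_n$, of probability at least $1-\exp(-n^{\kappa/2})$, on which $\|L\|\le n^\kappa$ and, for all $h\in\mathcal H_n$,*

$$|\Lambda(h)-2G(h)+\|h\|_f^2|\le1,\qquad|G(h)|\le2n^{3\kappa/2}.$$

PROOF. The sum $G(h)$ has mean zero and variance $\|h\|_f^2\le m\|h\|^2$. The sum $\sum u_h^2(X_i)$ has mean $\|h\|_f^2$ and, for $h\in\mathcal H_n$, variance at most $mn^{-14\kappa}$. By (3.5) and Bernstein's inequality, each of the bounds

$$|G(h)|\le n^{3\kappa/2},\qquad\Big|\sum_iu_h^2(X_i)-\|h\|_f^2\Big|\le\tfrac12,\qquad|G(e_j)|\le n^{\kappa/2}$$

fails with probability at most $2\exp(-c'n^\kappa)$. Let $\Gamma_n$ be the event that they hold for all $h\in\mathcal T_n$ and $j\le N$.

On this event $\|L\|\le m\sqrt N\,n^{\kappa/2}\le n^\kappa$. For $h\in\mathcal T_n$, the cubic remainder in the expansion of $\Lambda(h)$ is $O(n^{-6\kappa})$. Passing from the net to $\mathcal H_n$ changes $G(h)$, $\Lambda(h)$ and $\|h\|_f^2$ by $o(1)$. ∎

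PROOF OF THEOREM 3.1. We use the following theorem of Zhai [23]. For $n$ independent, identically distributed, centred vectors in $\mathbb R^N$ of length at most $\beta$, the normalized sum is within $5\sqrt N\beta(1+\log n)/\sqrt n$ of the normal law with the same covariance, in quadratic Wasserstein distance. For $L$ we may take $\beta=m^2s_n^{1-a}$, so the distance is $n^{-a/2+o(1)}$. This proves the last assertion of the theorem.

Let $h^*$ be the point of $cs_nK_n$ nearest to $L$. Then $\|h^*\|\le\|L\|$. Squared distance to a convex set is a convex function, and the eigenvalues of $I_n(f)^{-1}$ are at most $m$. By Jensen's inequality, the normal vector coupled with $L$ is therefore no farther from $cs_nK_n$, in mean square, than $\sqrt m\,Z_n$ is. Hence (2.2) gives

$$E\|h^*-L\|^2=o(N). \tag{3.6}$$

Let $\Pi_f$ be the projection onto $V_n$ that is orthogonal for $\|\cdot\|_f$. Since $G(v)=\langle L,v\rangle_f$ for $v\in V_n$,

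$$2G(h)-\|h\|_f^2=\|L\|_f^2-\|h-L\|_f^2+2G(h-\Pi_fh). \tag{3.7}$$

Fix $0<\eta<1/(4m)$, and put

$$W=\sup_{h\in\mathcal H_n}\{2G(h-\Pi_fh)-\eta\|h\|^2\}\ge0.$$

By (3.1), $\|\Pi_fh\|_\infty\le ms_n^{1-a}\|h\|$. So the functions $\psi_h=2u_{h-\Pi_fh}$, $h\in\mathcal H_n$, are bounded by $4n^{-8\kappa}$, and restricting the supremum to $\mathcal T_n$ changes it by $o(1)$. Also, for all $h$,

$$\|h-\Pi_fh\|_f\le\|h-\Pi_nh\|_f\le\sqrt m\,\|h-\Pi_nh\| .$$

Lemma 3.1 therefore applies with $\zeta_h=2\sqrt m\,Z(h-\Pi_nh)$. By (2.3), $EW=o(N)$.

Put $\hat h=\sqrt n(\hat f_n-f)$, so that $\Lambda(\hat h)\ge-2$. By concavity, $\Lambda\ge-2$ on the segment from $0$ to $\hat h$. On $\Gamma_n$, every $h\in\mathcal H_n$ with $\|h\|=n^\kappa$ has

$$\Lambda(h)\le4n^{3\kappa/2}+1-n^{2\kappa}/m<-2 .$$

So on $\Gamma_n$ both $\hat h$ and $h^*$ belong to the symmetric set $\mathcal H_n$. By (3.3), $\Lambda(\hat h)\ge\Lambda(h^*)-2$. Lemma 3.2 and (3.7) now give, on $\Gamma_n$,

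$$m^{-1}\|\hat h-L\|^2\le m\|h^*-L\|^2+2W+\eta(\|\hat h\|^2+\|h^*\|^2)+4 .$$

Since $\|\hat h\|^2+\|h^*\|^2\le2\|\hat h-L\|^2+3\|L\|^2$, it follows from (3.6) that

$$\limsup N^{-1}E\big[\|\hat h-L\|^2\,1_{\Gamma_n}\big]\le6m^2\eta .$$

Both $\|\hat h\|$ and $\|L\|$ are always bounded by a power of $n$, so the complement of $\Gamma_n$ contributes $o(1)$. Letting $\eta\to0$ proves (3.4). ∎

**4. Sets of superefficiency.** The lower bound holds for the loss itself, and so also for truncated means such as the one used in [17].

THEOREM 4.1. *Given a plateau with $s_n\le\sqrt n$, let $S$ be any estimator sequence. For almost every $f\in\mathcal F$, and all $\delta>0$,*

$$\liminf_{n\in\mathcal N}P_f\{\|S_n-f\|^2\le(1-\delta)J_n(f)\}=0 .$$

*In particular $\limsup_{n\in\mathcal N}R_n(S,f)/J_n(f)\ge1$ for almost every $f$.*

We first record a known criterion for null sets [16].

LEMMA 4.1. *A Borel set $\mathcal A\subset1+V$ is null if, for all $r,p>0$, there is a random element $Y$ of $rK$ with $P\{g+Y\in\mathcal A\}\le p$ for every $g\in1+V$.*

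PROOF. Take independent $Y_j$ corresponding to $r=p=2^{-j}$, and let $Y=\sum Y_j$. Conditioning on all terms but the $j$th gives $P\{g+Y\in\mathcal A\}\le2^{-j}$. ∎

The natural prior is a normal law on $V_n$. By (2.2) its values are close in $L_2$ to a small ball of $V$, but they need not lie in such a ball. We therefore prove an exponential bound for this prior, which is strong enough to survive moving it into the ball.

LEMMA 4.2. *Fix $m$ and $0<\delta<1$. Let $\mu$ be the law of $\sigma Z_n$, where $\sigma^2=2m/\delta$. For $g\in\mathcal F_m$, let $P_\theta$ be the law of a sample from $g+\theta/\sqrt n$. There is $c>0$ such that, for large $n$, all $g\in\mathcal F_m$ and all $L_2$-valued statistics $U$,*

$$\int_{\|\theta\|\le N}P_\theta\{\|U-\theta\|^2\le(1-\delta)nJ_n(g)\}\,\mu(d\theta)\le e^{-cN}.$$

PROOF. Put $\beta=\sup_x|\mathbf e(x)|/\sqrt n\le n^{-a/2}$. Then $N^k\beta\to0$ for every $k$. In particular $g+\theta/\sqrt n\in\mathcal F_{2m}$ when $\theta\in V_n$ and $\|\theta\|\le N^3$. Write $I=I_n(g)$, $\Delta=\Delta_n(g)$ and $\hat I=n^{-1}\sum_i(\mathbf e\mathbf e^{\mathsf T}/g^2)(X_i)$. Let

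$$\Gamma=\{|\Delta|\le N^2,\ \max_{j,k}|\hat I_{jk}-I_{jk}|\le N^{-8}\}.$$

Suppose $\|\theta\|\le N$. Under $P_\theta$, the vector $\Delta$ has mean $I\theta$, and each coordinate has variance $O(1)$ and summands of size $O(\beta)$. Each $\hat I_{jk}$ has mean $I_{jk}+O(N\beta)$, variance $O(\beta^2)$ and summands of size $O(\beta^2)$. Apply Bernstein's inequality, with deviations $N$ and $N^{-8}/2$ respectively. It gives $P_\theta(\Gamma^c)\le e^{-N}$.

Let $\ell_\theta=dP_\theta/dP_0$ and $\tilde\ell_\theta=\exp(\theta^{\mathsf T}\Delta-\theta^{\mathsf T}I\theta/2)$. On $\Gamma$, for $\|\theta\|\le N^3$, Taylor's formula gives

$$\log(\ell_\theta/\tilde\ell_\theta)=O(N^{-1}+N^9\beta).$$

So the two functions differ there by a factor of at most $2$.

The probability measure $\tilde\mu$ proportional to $\tilde\ell_\theta\,\mu(d\theta)$ is normal, with covariance $\Sigma=(I+\sigma^{-2})^{-1}$ and mean $\Sigma\Delta$. On $\Gamma$ it gives mass at least $\frac12$ to $\{\|\theta\|\le N^3\}$. The eigenvalues of $\Sigma$ are at most $m$, and $\operatorname{tr}\Sigma\ge(1-\delta/2)\operatorname{tr}I^{-1}$.

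For a given sample, let $F_U$ be the set of $\theta\in V_n$ with $\|\theta\|\le N$ and $\|U-\theta\|^2\le(1-\delta)\operatorname{tr}I^{-1}$. It lies in a ball of $V_n$ whose squared radius is at most $\operatorname{tr}\Sigma-\delta N/(2m)$. A centred normal vector $\xi$ with covariance $\Sigma$ satisfies

$$P\{|\xi|^2\le\operatorname{tr}\Sigma-x\}\le\exp\{-x^2/(4\operatorname{tr}\Sigma^2)\}.$$

With Anderson's inequality this gives $\tilde\mu(F_U)\le e^{-c'N}$, where $c'=\delta^2/(16m^4)$. Therefore, on $\Gamma$,

$$\int_{F_U}\ell_\theta\,d\mu\le2e^{-c'N}\int\tilde\ell_\theta\,d\mu\le8e^{-c'N}\int_{\|\theta\|\le N^3}\ell_\theta\,d\mu .$$

Integrate over $\Gamma$ with respect to $P_0$. The quantity in the lemma is then at most $8e^{-c'N}+e^{-N}$. ∎

PROOF OF THEOREM 4.1. For $m\ge2$, $0<\delta<\frac14$ and an integer $n_0$, let $\mathcal A$ be the Borel set of $f\in\mathcal F_{m/2}$ such that

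$$P_f\{\|S_n-f\|^2\le(1-3\delta)J_n(f)\}\ge\delta\qquad\text{for all }n\in\mathcal N,\ n\ge n_0 .$$

The exceptional set is covered by countably many such sets. It suffices to verify Lemma 4.1 for $\mathcal A$, and we may assume $r\le\delta/m$.

Let $\theta$ have the law $\mu$ of Lemma 4.2, and let $\sqrt n\,Y$ be the point of $r\sqrt n\,K_n$ nearest to $\theta$. Then $Y\in rK$, and (2.2) gives

$$E\|\sqrt n\,Y-\theta\|^2=o(N). \tag{4.1}$$

We need only consider $g$ for which $g+rK$ meets $\mathcal A$. Such a $g$ lies in $\mathcal F_m$. Also $g+Y$ is a density with $g+Y\le(1+\delta)g$, so that $J_n(g+Y)\le(1+\delta)J_n(g)$.

Define two joint laws for $\theta$ and the sample. Under $Q$ the sample comes from $g+Y$. Under $Q'$ it comes from $g+\theta/\sqrt n$ if $\|\theta\|\le N$, and from $g+Y$ otherwise. Bounding the Kullback–Leibler divergence of one observation by the chi-square divergence, we find

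$$\mathrm{KL}(Q\,\|\,Q')\le2m\,E\|\sqrt n\,Y-\theta\|^2=o(N).$$

Put $U=\sqrt n(S_n-g)$ and

$$F=\{\|\theta\|\le N,\ \|U-\theta\|^2\le(1-\delta)nJ_n(g)\}.$$

Lemma 4.2 says that $Q'(F)\le e^{-cN}$. By the data processing inequality,

$$Q(F)\le\{\mathrm{KL}(Q\,\|\,Q')+\log2\}/(cN)\to0 .$$

We also have $Q\{\|\theta\|>N\}\le\sigma^2/N$ and $nJ_n(g)\ge N/m$. So (4.1) and the triangle inequality give

$$\delta\,P\{g+Y\in\mathcal A\}\le Q\{\|U-\sqrt n\,Y\|^2\le(1-2\delta)nJ_n(g)\}\to0 .$$

The convergence is uniform in $g$, and the law of $Y$ does not depend on $g$. Lemma 4.1 applies. ∎

**5. The main result.** Suppose that (1.3) holds. We can then choose $\rho_n\to\infty$ so slowly that

$$\rho_n=n^{o(1)},\qquad D(\rho_n\sqrt n)\sim D(\sqrt n). \tag{5.1}$$

The sequences $s_n=\sqrt n$ and $t_n=\rho_n\sqrt n$ form a plateau along all sample sizes. In the next theorem $V_n$, $L_n$ and $J_n$ are those of this plateau. Thus $V_n$ does not depend on $f$, and its dimension is asymptotic to $D(\sqrt n)$.

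THEOREM 5.1. *Under the assumptions of Section 1, the model $\mathcal F$ has a Fisher bound if and only if $D$ is finite and slowly varying. In that case:*

(a) *$J_n(f)=n^{-1}\operatorname{tr}I_n(f)^{-1}$ is a Fisher bound, and every Fisher bound satisfies $B_n(f)\sim J_n(f)$ at every $f\in\mathcal F$.*

(b) *If $\rho_n\to\infty$ satisfies (5.1), and $\hat f_n$ is a maximum likelihood estimator over the densities in $1+\rho_nK$, then at every $f\in\mathcal F$*

$$E_f\|\hat f_n-f-n^{-1/2}L_n(f)\|^2=o(J_n(f)),\qquad R_n(\hat f,f)\sim J_n(f).$$

*The same holds for maximum likelihood over any fixed bounded convex set of densities in $1+V$, at each point of $\mathcal F$ interior to that set.*

The necessity of the condition requires three lemmas. The first two adapt the local entropy arguments of Le Cam and Birgé [4]; see also [20]. For $0<r\le\frac12$, let $R_n^*(r)$ be the minimax risk over $1+rK$.

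LEMMA 5.1. *There is an absolute constant $C$ such that $nR_n^*(r)\le C\,d(2r\sqrt n)$, for each $r$ and all large $n$.*

PROOF. Put $x=2d(2r\sqrt n)$ and $\epsilon=\sqrt{x/n}$. Then $H(2r/\epsilon)<x$, and $x\ge1$ for large $n$. Let $\mathcal G$ be a maximal subset of $1+rK$ with mutual distances exceeding $2\epsilon$, and let $\hat g$ maximize the likelihood exactly over $\mathcal G$.

Given $f\in1+rK$, choose $g_0\in\mathcal G$ within $2\epsilon$ of $f$. By (C), at most $e^{jx}$ points of $\mathcal G$ lie within $4^j\epsilon$ of $g_0$. All these densities take values in $[\frac12,\frac32]$. Hence, for $g\in\mathcal G$,

$$\int f\sqrt{g/g_0}\,d\nu=\int\sqrt{gg_0}\,d\nu+\int(f-g_0)\big(\sqrt{g/g_0}-1\big)\,d\nu\le1-\tfrac1{12}\|g-g_0\|^2+2\epsilon\|g-g_0\|.$$

If $\|g-g_0\|\ge48\epsilon$, Markov's inequality shows that the likelihood of $g$ reaches that of $g_0$ with probability at most $\exp(-n\|g-g_0\|^2/24)$. For $j\ge4$ it follows that

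$$P_f\{4^{j-1}\epsilon<\|\hat g-g_0\|\le4^j\epsilon\}\le\exp(jx-16^{j-1}x/24).$$

Summing over $j$ gives $E_f\|\hat g-f\|^2\le C\epsilon^2$. ∎

LEMMA 5.2. *If a Borel set $\mathcal A\subset\mathcal F_2$ is not null, there are $c,r_0>0$ such that, for large $n$, every estimator has $\sup_{f\in\mathcal A}nR_n(S,f)\ge c\,d(r_0\sqrt n)$.*

PROOF. By Lemma 4.1 there are $r_0,p>0$ such that every random element of $r_0K$ has a translate which falls in $\mathcal A$ with probability greater than $p$. Put $x=d(r_0\sqrt n)/2$ and $\epsilon=\sqrt{x/n}/32$. By the definition of $d$, the set $r_0K$ contains at least $e^x$ points with mutual distances between $\epsilon$ and $8\epsilon$. Taking the uniform law on them, we see that a common translate of at least $pe^x$ of them lies in $\mathcal A$.

The divergence between samples from any two of these densities is at most $2n(8\epsilon)^2=x/8$. Since $x\to\infty$, Fano's inequality shows that the maximum risk over them is eventually at least $\epsilon^2/8$. ∎

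LEMMA 5.3. *Let $B_n$ be a Fisher bound, let $T$ be as in* (ii)*, and put $b_n=nB_n(1)$. Then*

$$\liminf nR_n^*(r)/b_n\ge1,\qquad0<r\le\tfrac12 . \tag{5.2}$$

*Also, for each $0<\delta\le\frac12$ there are an $n_0$ and a Borel set $\mathcal A_\delta\subset1+\delta K$, not null, such that*

$$nR_n(T,f)\le(1+\delta)b_n,\qquad f\in\mathcal A_\delta,\ n\ge n_0 . \tag{5.3}$$

PROOF. If (5.2) failed, then by (i) a sequence of nearly minimax estimators would violate (iii), along a subsequence, throughout a neighbourhood of the density $1$.

By (i) and (ii), almost every $f$ in a small ball about $1$ satisfies (5.3) for some $n_0$. The ball is not null, so some value of $n_0$ serves on a set which is not null. ∎

PROOF OF THEOREM 5.1. Assume (1.3). For $f\in\mathcal F_m$ and large $n$, the set $\mathcal C_n$ of densities in $1+\rho_nK$ satisfies

$$f+m^{-1}K\subset\mathcal C_n\subset f+2\rho_nK.$$

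Thus (3.3) holds. It also holds for a fixed bounded convex set with $f$ in its interior. Theorem 3.1 gives (b), and hence property (ii) for $J_n$. Theorem 4.1 gives (iii). Property (i) holds because $(1-\delta)f\le g\le(1+\delta)f$ implies $|J_n(g)/J_n(f)-1|\le\delta$.

Suppose two Fisher bounds satisfied $B_n(f)\le(1-\eta)B_n'(f)$ along a subsequence, for some $f$ and $\eta>0$. By (i), the estimator attaining $B_n$ would violate (iii) for $B_n'$ almost everywhere in a neighbourhood of $f$. This completes the proof of (a).

Conversely, let a Fisher bound exist. Apply Lemma 5.2 to $\mathcal A_{1/2}$, and then use (5.3), (5.2) and Lemma 5.1. For every $r\le\frac12$ and all large $n$,

$$c\,d(r_0\sqrt n)\le2b_n\le4nR_n^*(r)\le4C\,d(2r\sqrt n).$$

The constants do not depend on $r$, and $d$ is monotone. So $d$ is of slow growth. By Theorem 2.2(b), $D$ is finite and of slow growth. Fix

$$C_0>\sup_A\ \limsup_{t\to\infty}D(At)/D(t).$$

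Suppose that $D$ is not slowly varying. Then for some $\eta>0$ there are arbitrarily large $\tau$ with

$$D(2\tau)\ge(1+\eta)D(\tau). \tag{5.4}$$

We construct a plateau on each side of such a jump. For $j\ge2$, choose $k$ with $(1+1/j)^k>C_0$, and put $A_j=j^{2k}$. For large $u$ we have $D(A_ju)\le C_0D(u)$. Hence one of the points $t=j^{2i+1}u$, $0\le i<k$, satisfies

$$D(jt)\le(1+1/j)D(t/j).$$

Take a large $\tau_j$ satisfying (5.4). Let $t_j^-$ and $t_j^+$ be the points obtained from $u=\tau_j/A_j$ and $u=2\tau_j$. Put $n_j=\lceil(t_j^+)^2\rceil$ and $r_j=t_j^-/\sqrt{n_j}$. Then

$$t_j^-\le\tau_j,\qquad2\tau_j\le t_j^+\le\sqrt{n_j},\qquad1/(3A_j^2)\le r_j\le1/j .$$

Since $A_j$ was chosen first, we may take $\tau_j$ so large that the $n_j$ increase, that $A_j\le\log n_j$ and, by (5.2), that

$$n_jR^*_{n_j}(r_j)\ge n_jR^*_{n_j}\big(1/(3A_j^2)\big)\ge(1-1/j)\,b_{n_j}.$$

Along $\mathcal N=\{n_j\}$, both $(t_j^-,t_j^-)$ and $(t_j^+,t_j^+)$ are now plateaus.

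Apply Theorem 3.1 to the lower plateau, with the convex set $1+2r_jK$ and an arbitrary sequence of true densities in $1+r_jK$. These densities tend uniformly to $1$. We obtain $n_jR^*_{n_j}(r_j)\le(1+o(1))D(t_j^-)$, and therefore

$$b_{n_j}\le(1+o(1))D(\tau_j). \tag{5.5}$$

Apply Theorem 4.1 to the upper plateau and the estimator $T$. Since $\mathcal A_\delta$ is not null, and its members are at least $1-\delta$, some $f\in\mathcal A_\delta$ has

$$\limsup_j\ n_jR_{n_j}(T,f)/D(2\tau_j)\ge1-\delta .$$

By (5.3), (5.4) and (5.5), the left side is at most $(1+\delta)/(1+\eta)$. For small $\delta$ this is a contradiction. ∎

**6. Evaluation of the bound.** The subspaces $V_n$ can often be replaced by explicit ones.

LEMMA 6.1. *Assume (1.3). Let $W_n\subset L_2$ be subspaces with $\dim W_n\sim D(\sqrt n)$ and $n\sup_{v\in K}\operatorname{dist}^2(v,W_n)=O(\dim W_n)$. Replacing $V_n$ by $W_n$ in the definition of $J_n(f)$ changes it by a factor tending to $1$.*

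PROOF. Let $\Pi'$ be the projection onto $W_n$. For every $\epsilon>0$, (2.2) gives

$$E\|Z_n-\Pi'Z_n\|^2\le o(N)+\epsilon^2O(N).$$

The left side equals $N-\operatorname{tr}\Pi_n\Pi'$. Hence $\operatorname{tr}(\Pi_n-\Pi')^2=o(N)$. Since $\Pi_n-\Pi'$ has rank $O(N)$, its trace norm is $o(N)$ as well. So the traces of any fixed positive power of the two information matrices differ by $o(N)$. Now approximate $1/x$ uniformly on $[1/m,m]$ by polynomials without constant term. ∎

THEOREM 6.1. *Under the assumptions of Section 1, let $K=\{\sum\theta_k\varphi_k:\sum\theta_k^2/\sigma_k^2\le1\}$, where the $\varphi_k$ are orthonormal and $\sigma_k\downarrow0$. A Fisher bound exists if and only if*

$$\sigma_{\lceil\lambda k\rceil}/\sigma_k\to0\qquad\text{for every }\lambda>1. \tag{6.1}$$

*It may then be computed on the span of those $\varphi_k$ for which $n\sigma_k^2\ge k$.*

PROOF. Let $k=k(t)$ be the number of indices $j$ with $\sqrt j/\sigma_j\le t$. This sequence is strictly increasing, so (6.1) is equivalent to slow variation of $k(t)$. The set $tK$ contains the ball of radius $\sqrt k$ in the span of the first $k$ axes. Hence $D(t)\ge k-1$.

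Assume (6.1), and put $l=\lceil\lambda(k+1)\rceil$. Summation over dyadic blocks gives $\sum_{j>l}\sigma_j^2\le2l\sigma_l^2=o(k\sigma_{k+1}^2)$ for large $t$. Since $t\sigma_{k+1}<\sqrt{k+1}$,

$$D(t)\le l+2t\Big(\sum_{j>l}\sigma_j^2\Big)^{1/2}=\lambda k+o(k).$$

Thus $D(t)\sim k(t)$, and Theorem 5.1 and Lemma 6.1 apply.

Conversely, assume (1.3), and let $k=k(\sqrt n)$. The part of $V_n$ orthogonal to the first $k$ axes has dimension at least $N-k$. Projection onto it sends $\epsilon\sqrt nK$ into $\mathbb B(\epsilon\sqrt{k+1})$. So (2.2) gives $N-k\le o(N)+2\epsilon^2(k+1)$. It follows that $k(\sqrt n)\sim D(\sqrt n)$, and $k$ is slowly varying. ∎

Condition (6.1) is the discrete form of the rapid decay that Lemma 2.2 of [17] derives for the class $C_\infty$. Consider the trigonometric system on the circle. Sobolev spaces of order greater than $\frac12$ have no Fisher bound. If instead the squared semi-axes at frequency $j$ are proportional to $\exp(-C|j|^\gamma)$, Szegő's theorem on Toeplitz matrices [13] gives, at every $f\in\mathcal F$,

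$$J_n(f)\sim2n^{-1}(C^{-1}\log n)^{1/\gamma}.$$

This is the value that Pickands found for the best kernel in his class $D_\gamma$. In the periodic model it is a Fisher bound, valid against all estimators.

In general the bound depends on the density. Let $\nu$ be uniform on $[-1,1]$, and let $\Omega$ be a Jordan domain which contains $[-1,1]$ and is symmetric about the real axis. For a unique $R>1$ there is a conformal map $\chi$ from $\Omega$ onto the ellipse with foci $\pm1$ and semi-axis sum $R$ which carries $[-1,1]$ increasingly onto itself. To obtain it, choose $R$ so that the interval has the same hyperbolic length in both domains, and compose Riemann maps.

THEOREM 6.2. *Let $V$ consist of the functions holomorphic in $\Omega$, continuous on its closure, and real with mean zero on $[-1,1]$, normed by a suitable multiple of the supremum over $\Omega$. A Fisher bound exists, and at every $f\in\mathcal F$*

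$$J_n(f)\sim\frac{\log n}{2\pi n\log R}\int_{-1}^1\frac{f(x)\,\chi'(x)}{\sqrt{1-\chi(x)^2}}\,dx .$$

PROOF. Expand $v\in K$ in Chebyshev polynomials of $\chi$. The $j$th coefficient is $O(R^{-j})$, uniformly in $v$. Hence $D(t)\le k+1+CtR^{-k}$ for every $k$.

By the inequalities of Bernstein and Nikolskii, a mean zero polynomial $v$ in $\chi$ of degree at most $k$ has $\|v\|_V\le CkR^k\|v\|$. Hence $D(t)\ge k-1$ whenever $t\ge Ck^{3/2}R^k$. It follows that $D(t)\sim\log t/\log R$.

Lemma 6.1 applies to the polynomials in $\chi$ of degree at most $\log n/(2\log R)$. We now use Szegő's theorem for a positive continuous weight on $[-1,1]$ [13]. It states that multiplication by a continuous real function $g$, compressed to the polynomials of degree at most $k$, has eigenvalues asymptotically distributed as $g$ is under the arcsine law. Taking $g=1/(f\circ\chi^{-1})$ gives the formula. ∎

In both theorems the ball is uniformly close to a subspace of the right dimension. This is not always so, which is why Section 2 is needed. Take the trigonometric system, and let $K$ be a suitable multiple of

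$$\Big\{\sum\theta_j\varphi_j:\ \sum|\theta_j|/\sigma_j\le1\Big\},\qquad\sigma_j=\exp\{-(\log j)^{3/2}\}.$$

We ignore the multiple, which does not affect what follows. Let $k$ be the largest index with $t\sigma_k\ge k$. Then $tK$ contains the first $k$ coordinates of the noise with probability tending to one. Also $D(t)\le l+Ct\sigma_l\sqrt{\log l}$ for $l=\lceil\lambda(k+1)\rceil$. So $D(t)\sim k$, which is slowly varying, and maximum likelihood is efficient.

On the other hand, a subspace of dimension $l$ is at distance at least $2^{-1/2}$ from one of $\varphi_1,\dots,\varphi_{2l}$. Every subspace of dimension $O(N)$ therefore has worst-case squared bias at least $N^{2-o(1)}/n$ over this ball. That is far larger than the Fisher bound, which is of order $N/n$.

**7. Discussion.** The closest predecessors of the positive half of Theorem 5.1 are the exact minimax results for particular analytic classes. See Golubev and Levit [11], Golubev, Levit and Tsybakov [12], and Schipper [19]. They already show that the constant can be independent of the radius of the class and can play the part of an information bound. Their classes are defined by explicit analyticity or Fourier conditions, and their estimators are constructed for those classes. Rigollet [18], Dalelane [8] and Efromovich [9] continued the line of [17] and [22] with sharp inequalities for monotone or blockwise oracles, and with sharp minimax adaptation.

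The closest predecessor of the negative half is the work of Brown, Low and Zhao [5]. They showed that in common nonparametric problems every parameter point can be a point of superefficiency. Barron and Hengartner [3] proved negligibility results for superefficient rates under information loss. Fraysse [10] used Haar null sets to study the rates of classical estimators on Besov spaces. We know of no earlier necessary and sufficient condition for the existence of a Fisher bound, nor of an exact efficiency theorem for maximum likelihood over Banach balls of arbitrary shape.

The functional (1.2) extends the statistical dimension of a cone [1]. It is closely related to the functional by which Chatterjee [6] described the error of least squares. Comparisons such as Theorem 2.2 are standard in that subject. The step that makes exact constants available here is Theorem 2.1.

The results have definite limits. The densities are bounded away from zero and infinity relative to $\nu$. On the real line, with reference density $w$, the loss for a Lebesgue density $p$ is $\int(\hat p-p)^2/w\,dx$, so the unweighted loss of [17] is not covered. The estimator depends on $V$. Finally, as in the parametric theory, the lower bound concerns the upper limit along any prescribed sequence of sample sizes, and the null set may depend on that sequence.
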